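# ON ITERATED LOGARITHM LAWS FOR KERNEL REGRESSION ESTIMATORS WITH SEQUENTIALLY CHOSEN DESIGN

Claude

*Autonomous unpublished manuscript*

We study the law of the iterated logarithm for a kernel regression estimator at a point when each design point may depend on earlier responses. The errors are independent and identically distributed with finite variance, the kernel has compact support, the bandwidth is monotone and of polynomial order, and the design is asymptotically uniform on the scale of the bandwidth. The fixed design law persists for Hölder continuous kernels. If the kernel also has jumps across finitely many spheres, the law can fail, and we find the extra term with its best possible constant. For bounded, radially nonincreasing kernels, the iterated logarithm rate holds for all such designs if and only if a truncated square Dini integral of the kernel is $O(\log\log n)$.

## 1. Introduction.

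Suppose that responses $Y_i=g(x_i)+e_i$ are recorded at points $x_i\in\mathbb R^d$, and that $g$ is estimated at a fixed point $x$ by

$$\hat g(x)=\sum_{i=1}^n Y_iL\{(x-x_i)/h_n\}\Big/\sum_{i=1}^nL\{(x-x_i)/h_n\}.\tag{1.1}$$

Write $\bar g(x)$ for the same ratio with $g(x_i)$ in place of $Y_i$. Hall [12] proved that, for almost every realization of a random design whose density is continuous at $x$ with value $f>0$,

$$\limsup_{n\to\infty}\ \pm\left(nh_n^d/\log\log n\right)^{1/2}\{\hat g(x)-\bar g(x)\}=\left(2f^{-1}\int L^2\right)^{1/2}\tag{1.2}$$

almost surely. His errors need only zero mean and unit variance, and his kernels may have jumps. He treats the jumps by sorting the observations according to their distance from $x$, which is legitimate because the design does not depend on the errors. He also remarks that much more general designs could be allowed.

This paper determines how far (1.2) extends when $x_i$ may be chosen after $Y_1,\dots,Y_{i-1}$ have been seen. We keep Hall's conditions on errors and bandwidth, and ask that the design be asymptotically uniform on the scale $h_n$ near $x$. For kernels in Hall's class, (1.2) then holds for all such designs exactly when the kernel is continuous. If there is a jump, a negligible fraction of the design can be placed so that the upper limit takes any larger value. The factor $\log\log n$ can even be replaced by any regular sequence of smaller order than $\log n$. We give an upper bound in terms of the squared jumps and the clustering of the design, and show that it is attained. For monotone kernels we find the precise amount of continuity which preserves the rate.

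Exact laws for independent observations are due to Härdle [13], Einmahl and Mason [9] and Arcones [1], among others. For designs which depend on the past, the general results known to us are upper bounds. Senoussi [17] treats martingales which depend smoothly on a parameter. Wang and Chan [18] obtain uniform bounds with a factor $(\log n)^{1/2}$, for Lipschitz kernels and with higher moments. Delattre and Gaïffas [8] use the rectangular kernel, with sub-Gaussian errors and a geometric grid of bandwidths. None of these works gives an exact law, or shows that a jump can change the rate.

Our examples draw on ideas from learning theory. Indicators of half-lines are a simple class under independent sampling, but not under sequential sampling, because of binary search; see Littlestone [15], Ben-David, Pál and Shalev-Shwartz [2], Rakhlin, Sridharan and Tewari [16], and Ben-Eliezer and Yogev [3]. Adaptive sampling can likewise make nearest neighbour rules inconsistent [5]. To reach the exact constant we use the posterior median rule of Horstein [14] and Burnashev and Zigangirov [6]; see also [11]. Here the rule searches among the bandwidths which the estimator is about to use. The upper bound for monotone kernels needs a refinement of chaining, since the usual entropy sum is too large in the critical case.

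Section 2 states the theorems. Four lemmas are given in Section 3, and the theorems are proved in Section 4.

## 2. Main theorems.

Let $\mathcal F_0\subset\mathcal F_1\subset\cdots$ be $\sigma$-fields. The errors are identically distributed, $e_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$, and

$$E(e_i)=0,\qquad E(e_i^2)=1.\tag{2.1}$$

A sequence is *predictable* if its $i$th term is $\mathcal F_{i-1}$-measurable. A *sequential design* is a predictable sequence $x_1,x_2,\dots$. We put $u_i=x-x_i$.

The bandwidths are nonrandom and satisfy Hall's conditions. With $N_n=nh_n^d$, these are

$$h_n\downarrow0,\qquad N_n\uparrow\infty,\qquad N_n\asymp n^\alpha\ell(n),\tag{2.2}$$

where $0<\alpha<1$ and $\ell$ is slowly varying. Conditions (2.1) and (2.2) are in force throughout.

Fix $f>0$. A design is *locally uniform* if, with probability 1,

$$N_n^{-1}\sum_{i=1}^n\varphi(u_i/h_n)\to f\int\varphi\tag{2.3}$$

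for every continuous $\varphi$ of compact support. Then (2.3) also holds for bounded, compactly supported $\varphi$ which are continuous almost everywhere. We measure clustering in thin shells by

$$\rho_n=\frac{\log n}{N_n}\,\sup_{0\le y\le a}\#\{i\le n:\ y\le\|u_i\|/h_n\le y+1/\log n\},$$

where $a$ is a constant such that $L(y)=0$ for $\|y\|\ge a$. Applying (2.3) to finitely many shells of small fixed thickness shows that $\rho_n=o(\log n)$ for a locally uniform design.

We assume $\int L=1$ and consider two types of kernel. A kernel is of *type A* if

$$L(y)=L_0(y)+\sum_{l=1}^r\Delta_l\,I(\|y\|<a_l),$$

where $L_0$ is Hölder continuous with some exponent $\chi\in(0,1]$, $r\ge0$, $\Delta_l\neq0$ and $0<a_1<\dots<a_r\le a$. We put $Q=\sum\Delta_l^2$. All the kernels in Hall's theorem are of type A.

A kernel is of *type B* if $L(y)=K(\|y\|)$ with $K$ bounded and nonincreasing. In this case we put

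$$\omega(t)=\sup_{y>0}\{K(y)-K(2^ty)\},\qquad H_n=\int_{1/n}^1\omega(t)^2\,\frac{dt}{t}.$$

Finally, define $v=f\int L^2$ and

$$D_n=fN_n^{1/2}\{\hat g(x)-\bar g(x)\},\qquad \Gamma_n(\rho)=(2v\log\log n)^{1/2}+(Q\rho/2)^{1/2}.$$

In this notation (1.2) reads $\limsup\pm D_n/(2v\log\log n)^{1/2}=1$.

**THEOREM 1.** *Let $L$ be of type A. For every locally uniform sequential design, almost surely,*

$$\limsup_{n\to\infty}\ \pm D_n/(2v\log\log n)^{1/2}\ge1,\tag{2.4}$$

$$\limsup_{n\to\infty}|D_n|/\Gamma_n(\rho_n)\le1.\tag{2.5}$$

*Thus* (1.2) *holds if $L$ is continuous or if $\rho_n=o(\log\log n)$. It also holds for every nonrandom locally uniform design.*

The next theorem shows that (2.5) cannot be improved, for any error distribution, bandwidth sequence or kernel satisfying our conditions.

**THEOREM 2.** *Let $L$ be of type A with $Q>0$. Let $R_n$ be constants with $R_n\uparrow\infty$ and $R_n/\log n\downarrow0$ for large $n$. There is a locally uniform sequential design for which, almost surely,*

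$$\limsup_{n\to\infty}\rho_n/R_n=1,\qquad\limsup_{n\to\infty}D_n/\Gamma_n(R_n)=1.$$

*Apart from $O(N_nR_n/\log n)$ of its first $n$ points, this design agrees with a random sample independent of the errors.*

**THEOREM 3.** *Let $L$ be of type B. For every locally uniform sequential design, almost surely,* (2.4) *holds and*

$$|D_n|\le\{1+o(1)\}(2v\log\log n)^{1/2}+O(H_n^{1/2}).\tag{2.6}$$

*If $H_n/\log\log n$ is unbounded, there is a locally uniform sequential design for which $\limsup D_n/(\log\log n)^{1/2}=\infty$ almost surely. Hence the almost sure rate $D_n=O\{(\log\log n)^{1/2}\}$ holds for all such designs if and only if $H_n=O(\log\log n)$.*

With $R_n=c\log\log n$, Theorem 2 multiplies the constant in (1.2) by $1+\{cQ/(4v)\}^{1/2}$. The excess is caused by feedback and not by clustering alone. Indeed, by the last assertion of Theorem 1, almost every realization of the same design obeys (1.2) when it is used with fresh errors. Our examples are worst cases, each built for a given $g$, kernel, bandwidth sequence and error distribution.

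If $\omega(t)\asymp\{\log(1/t)\}^{-p}$ as $t\to0$, Theorem 3 shows that the rate is preserved exactly when $p\ge\frac12$. The constant in (1.2) is preserved whenever $H_n=o(\log\log n)$. We do not determine the worst constant when $H_n\asymp\log\log n$.

Lemma 3.4 below shows that random samples are locally uniform with $\rho_n=O(1)$, so Theorem 1 contains Hall's theorem. The lemma also covers a stationary ergodic autoregression $x_{i+1}=g(x_i)+e_i$ whose errors have a uniformly continuous density. There (1.2) holds for all kernels of type A, at any point where the stationary density is positive, and no mixing rate is needed.

Some condition on the scale $h_n$, such as (2.3), is unavoidable even for nonrandom designs. The double limit in formula (2.6) of [12] is not enough. Moving far away each point of a random sample with $\|u_i\|\le ah_i$ leaves that limit unchanged, but empties every window.

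## 3. Preparatory lemmas.

The letters $c$ and $C$ denote positive constants which may change from line to line, and $e$ denotes a generic error. By (2.2) and Potter's bounds for slowly varying functions, there is $\beta>0$ such that for $m\le n$,

$$c(n/m)^\beta\le N_n/N_m\le n/m,\qquad c(n/m)^\beta\le h_m/h_n\le n/m.\tag{3.1}$$

In particular $0\le\log h_n-\log h_{n+1}\le1/n$, and there is an integer $C_*$ with $h_{C_*n}\le h_n/3$ for all $n$.

Put $N(k)=N_{2^k}$, $W_k=\{y:\|y\|\le ah_{2^k}\}$ and $\nu_n(B)=\#\{i\le n:u_i\in B\}$. For a locally uniform design there is a nonrandom $C_0$ such that, with probability 1,

$$\nu_{2^{k+1}}(W_k)\le C_0N(k)\quad\text{for all large }k.\tag{3.2}$$

The first lemma combines a device of Catoni [7] with self-normalization as in [4].

**LEMMA 3.1.** *Let $(w_i)$ be bounded and predictable, and let $\lambda,z>0$. With probability at least $1-2\exp(-z)$, we have for all $n$*

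$$\begin{aligned}\Big|\sum_{i\le n}w_ie_i\Big|&\le\frac z\lambda+\frac\lambda2\sum_{i\le n}w_i^2+\sum_{i\le n}\min(|w_ie_i|,\lambda^2|w_ie_i|^3)\\&\le\frac z\lambda+\lambda\sum_{i\le n}w_i^2(1+e_i^2).\end{aligned}$$

**PROOF.** Put $\phi(y)=\min(|y|,|y|^3)$, so that $\phi(y)\le y^2$. Then $\exp\{y-\phi(y)\}\le1+y+y^2/2$. This is clear for $y\le0$ and for $y\ge1$, and on $[0,1]$ it follows from $\exp y\le1+y+y^2/2+y^3$. Therefore

$$\exp\sum_{i\le n}\{\pm\lambda w_ie_i-\phi(\lambda w_ie_i)-\lambda^2w_i^2/2\}$$

is a nonnegative supermartingale for either sign. Apply the maximal inequality. □

**LEMMA 3.2.** *Let the design be sequential and locally uniform.*

(a) *For each $b\ge0$, almost surely,*

$$\limsup_{k\to\infty}N(k)^{-1}\sum_{i\le2^{k+1}}e_i^2I(|e_i|\ge b,\ u_i\in W_k)\le C_0E\{e^2I(|e|\ge b)\}.$$

(b) *Let $\mathcal B_k$ be a nonrandom family of at most $k^p$ Borel subsets of $W_k$, with $p$ fixed. Let $\mathcal W_k$ be a finite family of predictable sequences $w$, each satisfying $|w_i|\le CI(u_i\in B_w)$ for a nonrandom $B_w\in\mathcal B_k$. Suppose that $\log k\le z_k\le Ck$ and $\sum_k|\mathcal W_k|\exp(-z_k)<\infty$. Then almost surely, uniformly in $w\in\mathcal W_k$ and $n\le2^{k+1}$,*

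$$\Big|\sum_{i\le n}w_ie_i\Big|\le\Big(2z_k\sum_{i\le n}w_i^2\Big)^{1/2}+o\left[\{z_k\nu_n(B_w)+N(k)\log k\}^{1/2}\right].$$

**PROOF.** Write $N=N(k)$ and $I_i=I\{u_i\in W_k,\ \nu_i(W_k)\le C_0N\}$. These indicators are predictable and their sum is at most $C_0N$. By (3.2), for large $k$ they equal $I(u_i\in W_k)$ for all $i\le2^{k+1}$.

(a) The probability that $I_ie_i^2>N$ for some $i$ is at most $C_0NP(e^2>N)$. By Chebyshev's inequality, $\sum I_ie_i^2I(b^2\le e_i^2\le N)$ exceeds its compensator by $\varepsilon N$ with probability at most $C_0\varepsilon^{-2}N^{-1}E\{e^4I(e^2\le N)\}$. Both bounds are summable in $k$, because $E(e^2)<\infty$ and $N(k)$ grows geometrically.

(b) By scaling we may assume $|w_i|\le I(u_i\in B_w)$. Fix $\varepsilon\in(0,1)$ and put $\tau_k=\varepsilon(N/\log k)^{1/2}$. By (3.1), $\sum_k\tau_kI(\tau_k<y)\le Cy$. Hence

$$E\sum_k(N\log k)^{-1/2}\sum_iI_i|e_i|I(|e_i|>\tau_k)\le C\varepsilon^{-1}E(e^2)<\infty,$$

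and so, almost surely,

$$\sum_iI_i|e_i|I(|e_i|>\tau_k)=o\{(N\log k)^{1/2}\}.\tag{3.3}$$

Put $z=(1+\varepsilon)z_k$ and $\lambda=(2z/V)^{1/2}$, where $V$ ranges over the integer powers of $1+\varepsilon$ in $[\varepsilon^2N/k,\,kN]$. There are $O(\log k)$ such values of $\lambda$, and they tend to zero uniformly. The variables $\xi_i=\min(|e_i|,\lambda^2|e_i|^3)I(|e_i|\le\tau_k)$ lie in $[0,\tau_k]$, and for large $k$,

$$E\xi_i\le\lambda E\{e^2\min(1,\lambda|e|)\}\le\lambda\varepsilon^2/4.$$

Since $\exp y\le1+2y$ on $[0,1]$, the sequence $\exp\{\sum_{i\le n}I(u_i\in B)(\xi_i-2E\xi_i)/\tau_k\}$ is a supermartingale. The maximal inequality and the Borel–Cantelli lemma give, for large $k$ and all $B\in\mathcal B_k$, $\lambda$ and $n$,

$$\sum_{i\le n}I(u_i\in B)\xi_i\le\tfrac12\lambda\varepsilon^2\nu_n(B)+(p+3)\varepsilon(N\log k)^{1/2}.\tag{3.4}$$

By the summability assumption, the first inequality of Lemma 3.1 also holds for large $k$ and all $w$, $\lambda$ and $n$.

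Given $w$ and $n$, put $V_0=\sum_{i\le n}w_i^2+\varepsilon^2\{\nu_n(B_w)+N/k\}$. By (3.2) we may choose $V$ with $V_0\le V\le(1+\varepsilon)V_0$. Lemma 3.1, (3.3) and (3.4) now yield

$$\Big|\sum_{i\le n}w_ie_i\Big|\le\frac z\lambda+\frac{\lambda V}2+(p+4)\varepsilon(N\log k)^{1/2}.$$

The first two terms total at most $(1+\varepsilon)(2z_kV_0)^{1/2}$. Since $\sum_{i\le n}w_i^2\le\nu_n(B_w)$, $z_k\le Ck$ and $\varepsilon$ is arbitrary, the result follows. □

The next lemma analyses the posterior median rule. For an integer $\kappa_i$, put $s_i(\theta)=1$ if $\theta\le\kappa_i$ and $s_i(\theta)=-1$ otherwise.

**LEMMA 3.3.** *Let $\zeta_1,\zeta_2,\dots$ be independent copies of a bounded variable with zero mean and unit variance, and fix $0<\gamma<1$. Let $m\geq2$, and let $c_1,\dots,c_T$ be constants with $|c_i|\le C$. Put $V=\sum c_i^2$. One can choose $\kappa_i\in\{1,\dots,m-1\}$ as a function of $\zeta_1,\dots,\zeta_{i-1}$ so that $G(\theta)=\sum_{i\le T}c_is_i(\theta)\zeta_i$ satisfies*

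$$P\Big\{\max_{1\le\theta\le m}G(\theta)\le(2\gamma-1)(2V\log m)^{1/2}\Big\}\le m^{-c}$$

*whenever $m\ge m_0$ and $V\ge(\log m)^2$. Here $c$ and $m_0$ depend only on $\gamma$, $C$ and the bound on $\zeta_1$.*

**PROOF.** Put $\lambda=\gamma(2V^{-1}\log m)^{1/2}$ and

$$\Pi_t(\theta)=\prod_{i\le t}\{1+\lambda c_is_i(\theta)\zeta_i\}.$$

Let $\kappa_t$ be the least value which minimizes $|d_t|$, where $d_t=m^{-1}\sum_\theta s_t(\theta)\Pi_{t-1}(\theta)$.

As $m\to\infty$ we have $\lambda\to0$, so each $\Pi_t(\theta)$ is a positive martingale. If $\kappa_t$ ran from $0$ to $m$, the quantity $md_t$ would increase from $-\sum_\theta\Pi_{t-1}(\theta)$ to $\sum_\theta\Pi_{t-1}(\theta)$ in steps $2\Pi_{t-1}(\theta)$. Hence the minimizer satisfies $|d_t|\le m^{-1}\max_\theta\Pi_{t-1}(\theta)$.

Put $q=1/\gamma$ and $\eta=(1-\gamma)^2/2$. Taylor expansion of each factor gives

$$E\{\Pi_T(\theta)^q\}\le\exp[\{1+o(1)\}q(q-1)\lambda^2V/2]=m^{1-\gamma+o(1)}.$$

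By Doob's inequality,

$$P\Big(\max_t|d_t|>m^{-\eta}\Big)\le m^{2-\gamma-(1-\eta)/\gamma+o(1)}=m^{-\eta/\gamma+o(1)}.$$

The average $Z=m^{-1}\sum_\theta\Pi_T(\theta)$ equals $1+\sum_t\lambda c_td_t\zeta_t$. The sum $\sum_t\lambda c_td_t\zeta_tI(|d_t|\le m^{-\eta})$ has zero mean and variance at most $2m^{-2\eta}\log m$. Therefore

$$P(Z<\tfrac12)\le m^{-c}.\tag{3.5}$$

Now put $\mu=(1-\gamma)(2V^{-1}\log m)^{1/2}$ and $y=(\lambda-\mu)V$, which is the level in the statement. Expanding each factor again,

$$\begin{aligned}E[\Pi_T(\theta)I\{G(\theta)\le y\}]&\le\exp(\mu y)\,E[\Pi_T(\theta)\exp\{-\mu G(\theta)\}]\\&\le\exp\{\mu y+(\mu^2/2-\lambda\mu)V+o(\log m)\}=m^{-2\eta+o(1)}.\end{aligned}$$

Averaging over $\theta$ and using Markov's inequality, $P\{Z\ge\frac12,\ \max_\theta G(\theta)\le y\}\le m^{-2\eta+o(1)}$. Together with (3.5), this proves the lemma. □

**LEMMA 3.4.** *Suppose that, given $x_1,\dots,x_{i-1}$, the point $x_i$ has a density $f_i$ in a fixed neighbourhood of $x$. Assume that there $f_i\le C$ and $|f_i(y)-f_i(x)|\le\delta(\|y-x\|)$, where $\delta$ is nonrandom and $\delta(t)\to0$ as $t\to0$. If $n^{-1}\sum_{i\le n}f_i(x)\to f$ almost surely, then the design is locally uniform and $\rho_n=O(1)$ almost surely.*

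**PROOF.** We use Freedman's inequality [10]: a sum of martingale differences bounded by $b$, with total conditional variance at most $V$, exceeds $y$ in modulus with probability at most $2\exp\{-y^2/(2V+2by)\}$.

Let $|\varphi|\le1$ be supported in a fixed ball. The inequality shows that $\sum_{i\le n}\varphi(u_i/h_n)$ is within $N_n^{2/3}$ of $h_n^d\sum_{i\le n}\int\varphi(y)f_i(x-h_ny)\,dy$, except with probability $2\exp(-cN_n^{1/3})$. A countable dense family of continuous $\varphi$ gives (2.3). The indicators of the shells $\{j\le\|y\|\log n\le j+2\}$, for $0\le j\le a\log n$, give $\rho_n=O(1)$. □

## 4. Proof of main theorems.

Put

$$S_n(h)=\sum_{i\le n}e_iL(u_i/h),\qquad S_n=S_n(h_n).$$

By (2.3), $D_n=\{1+o(1)\}N_n^{-1/2}S_n$, so it is enough to study $S_n$. Steps (i)–(iv) concern an arbitrary locally uniform sequential design, and Steps (v) and (vi) construct the examples. Asymptotic statements hold with probability 1 unless otherwise indicated.

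In Steps (i)–(iii) we take $2^k\le n<2^{k+1}$ and write $N=N(k)$. Thus $N\le N_n\le 2N$, $h_{2^k}/2<h_n\le h_{2^k}$ and $\log k\sim\log\log n$.

**STEP (i). Rounded bandwidths.** Let $L$ be of either type, and let $\mathcal H_k$ be a nonrandom set of at most $k^p$ numbers in $(0,h_{2^k}]$. We show that

$$|S_n(h)|\le\{1+o(1)\}(2vN_n\log\log n)^{1/2},\tag{4.1}$$

uniformly over $h\in\mathcal H_k$ with $|\log_2(h/h_n)|\le1/k$.

For $0<\delta<1$ there is a bounded, compactly supported, almost everywhere continuous function $\Omega_\delta$ such that

$$|L(sy)-L(y)|\le\Omega_\delta(y)\quad\text{when }|\log_2s|\le\delta,$$

and $\int\Omega_\delta^2\to0$ as $\delta\to0$. For type B, take $K(2^{-\delta}\|y\|)-K(2^\delta\|y\|)$. For type A, take $C\delta^\chi$ on a ball plus multiples of the indicators of $r$ thin shells; then $\int\Omega_\delta^2=O(\delta^\chi)$.

Given $\varepsilon>0$, choose $\delta$ with $f\int\Omega_\delta^2<\varepsilon^2v$. Among the boundedly many numbers $h_{2^k}2^{-j\delta}$, $0\le j\le1/\delta$, choose $h'$ with $|\log_2(h'/h_n)|\le\delta$. By (2.3), for large $n$,

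$$\sum_{i\le n}L(u_i/h')^2\le(1+2\varepsilon)^2vN_n,\qquad\sum_{i\le n}\{L(u_i/h)-L(u_i/h')\}^2\le4\varepsilon^2vN_n.$$

Apply Lemma 3.2(b) with $\mathcal B_k=\{W_k\}$. Take $z_k=(1+\varepsilon)\log k$ for the sums $S_n(h')$, and $z_k=(p+2)\log k$ for the differences $S_n(h)-S_n(h')$. Letting $\varepsilon\to0$ gives (4.1).

**STEP (ii). Upper bounds in Theorem 1.** Fix an integer $p\ge2/\chi$. Let $h^-\le h_n\le h^+$ be neighbouring points of the grid $\{h_{2^k}2^{-j/k^p}:0\le j\le k^p\}$, and write

$$L(u_i/h_n)=\tfrac12\{L(u_i/h^-)+L(u_i/h^+)\}+w_i'+w_i'',$$

where $w_i'$ comes from $L_0$ and $w_i''$ from the jumps. The first term on the right is covered by (4.1).

The sequences $w'$ and $w''$ depend on $n$, which takes $2^k$ values. We therefore use Lemma 3.2(b) with $z_k=k\log2+2\log k\sim\log n$. Since $|kw_i'|\le CI(u_i\in W_k)$, the lemma gives $\sum_{i\le n}w_i'e_i=O\{(N/k)^{1/2}\}$. If $Q=0$ there is nothing more to prove, so suppose $Q>0$.

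PART (a). *Sequential design.* We have $|w_i''|=|\Delta_l|/2$ when $u_i$ lies in the shell

$$B_l=\{y:a_lh^-\le\|y\|<a_lh^+\},$$

and $w_i''=0$ when $u_i$ lies in no such shell. For large $k$ the shells are disjoint and have thickness at most $Ck^{-2}h_n\le h_n/\log n$. Hence $\nu_n(B_l)\le\rho_nN_n/\log n$. There are at most $k^p$ possibilities for $\bigcup B_l$, so Lemma 3.2(b) gives

$$\Big|\sum_{i\le n}w_i''e_i\Big|\le\{1+o(1)\}(Q\rho_nN_n/2)^{1/2}+o\{(N\log k)^{1/2}\}.$$

This proves (2.5).

PART (b). *Nonrandom design.* Here we use Hall's idea of reordering. The contribution of $B_l$ to $\sum_{i\le n}w_i''e_i$ is a linear combination of the sums of $e_i$ over

$$\{i\le n:u_i\in B_l\}\quad\text{and}\quad\{i\le n:u_i\in B_l,\ \|u_i\|\ge a_lh_n\}.$$

For a fixed shell both sets increase with $n$. Each sum is therefore a partial sum of the errors taken in a nonrandom order.

By (2.3), $\nu_{2^{k+1}}(B_l)=o(N)$ uniformly over the shells. Lemma 3.2(a), with $b$ large, then shows that $\sum_{i\le2^{k+1}}(1+e_i^2)I(u_i\in B_l)=o(N)$ uniformly. Apply Lemma 3.1 to the reordered errors, with $z=(p+2)\log k$ and $\lambda=\varepsilon^{-1}(N^{-1}\log k)^{1/2}$, and let $\varepsilon\to0$. We obtain $\sum_{i\le n}w_i''e_i=o\{(N\log k)^{1/2}\}$, which gives the upper bound in (1.2).

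**STEP (iii). Upper bound in Theorem 3.** Write $h_n=h_{2^k}2^{-\theta_n}$, so that $0\le\theta_n<1$. The function

$$F_i(\theta)=K(2^\theta\|u_i\|/h_{2^k}),\qquad0\le\theta\le1,$$

is nonincreasing, takes values in $[0,K(0)]$, and vanishes unless $u_i\in W_k$. Put $A_i=(1+e_i^2)I(u_i\in W_k)$. By (3.2) and Lemma 3.2(a), for large $k$,

$$\sum_{i\le2^{k+1}}A_i\le C_1N,\qquad C_1=2C_0+1.\tag{4.2}$$

Let $\delta_s=2^{-2^s}$. Call the intervals $[j\delta_s,(j+1)\delta_s)\subset[0,1)$ the *cells of level $s$*, and let $\pi_s\theta$ be the left endpoint of the one containing $\theta$. Let $s_0$ be the least $s$ with $\delta_s\le1/k$, and $s_1$ the greatest $s$ with $2^s\le k$.

Put $H=H_{2^k}$ and $\omega_s^2=\omega(\delta_s)^2+1/k$. The integral of $\omega(t)^2/t$ over $[\delta_s,\delta_{s-1}]$ is at least $\omega(\delta_s)^22^{s-1}\log2$. Also $H$ is bounded away from zero, since $\omega(t)>0$ for $t>0$. Therefore

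$$\sum_{s=s_0}^{s_1}2^s\omega_s^2\le CH.\tag{4.3}$$

For a cell $J$ of level $s+1$, put $d_i(J)=F_i(\pi_s\theta)-F_i(\pi_{s+1}\theta)$ for any $\theta\in J$. Then $0\le d_i(J)\le\omega_s$. If $J_s$ is the cell of level $s$ containing $\theta_n$, we have

$$F_i(\theta_n)=F_i(\pi_{s_0}\theta_n)-\sum_{s=s_0}^{s_1-1}d_i(J_{s+1})-\{F_i(\pi_{s_1}\theta_n)-F_i(\theta_n)\}.\tag{4.4}$$

Multiply by $e_i$ and sum over $i\le n$. There are at most $k^2$ cells of level $s_0$, so the first term is covered by (4.1). To the last term apply Lemma 3.1 with $z=k$ and $\lambda=(k/N)^{1/2}/\omega_{s_1}$, for each of the $2^k$ values of $n$. By (4.2) and (4.3), its contribution is $O\{\omega_{s_1}(kN)^{1/2}\}=O\{(NH)^{1/2}\}$.

It remains to treat the middle term. Call a cell *heavy for $i$* if $F_i$ decreases by at least $1/k$ between its endpoints, and *light for $i$* otherwise. This property is $\mathcal F_{i-1}$-measurable. A cell containing a heavy cell is heavy, and each level has at most $K(0)k$ cells which are heavy for $i$.

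PART (a). *Light cells.* For each cell $J$ of level $s+1$, apply Lemma 3.1 to $w_i(J)=d_i(J)I(J\text{ light for }i)$, with

$$z=2^{s+2},\qquad\lambda=(H/N)^{1/2}\omega_s^{-2}.$$

The exceptional probabilities total at most $2\sum_{s\ge s_0}\delta_{s+1}=O(k^{-2})$.

Fix $i$. There is at most one $s$ for which $J_s$ is heavy and $J_{s+1}$ is light. If $J_s$ is light, then $d_i(J_{s+1})^2/\omega_s^2\le1/k$. Hence $\sum_sw_i(J_{s+1})^2/\omega_s^2\le2$. Adding the bounds from Lemma 3.1 over $s$, the light cells contribute at most

$$(N/H)^{1/2}\sum_s2^{s+2}\omega_s^2+2(H/N)^{1/2}\sum_{i\le n}A_i=O\{(NH)^{1/2}\}.$$

PART (b). *Heavy cells.* For $J$ of level $s+1$, now put $w_i(J)=\omega_s^{-1}d_i(J)I(J\text{ heavy for }i)$, which lies in $[0,1]$. We claim that, uniformly in $s$, $J$ and $n$,

$$\sum_{i\le n}w_i(J)e_i=O\{(N\log k)^{1/2}\}.\tag{4.5}$$

Let $\tau(J)$ be the first $t$ at which $\sum_{i\le t}A_iI(J\text{ heavy for }i)$ exceeds $N/k$. This is a stopping time, and we split the sum in (4.5) there.

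There are at most $2^{k+1}$ cells on all the levels concerned. Lemma 3.1 with $z=k$ and $\lambda=kN^{-1/2}$ shows that, for large $k$, the terms with $i<\tau(J)$ contribute at most $2N^{1/2}$. By (4.2), the term with $i=\tau(J)$ is at most $(C_1N)^{1/2}$.

For the remaining terms, note that by (4.2) at most $K(0)C_1k^2$ cells of a given level have $\tau(J)\le2^{k+1}$. List the cells of that level as $J^{(1)},J^{(2)},\dots$ in increasing order of $\tau$, breaking ties from left to right. For each $q$, the sequence

$$w_i(J^{(q)})\,I\{i>\tau(J^{(q)})\}$$

is predictable, because the identity of $J^{(q)}$ is known at time $\tau(J^{(q)})$. Only $q\le K(0)C_1k^2$ is needed, so there are $O(k^3)$ such sequences over all levels. Lemma 3.1 with $z=5\log k$ and $\lambda=(N^{-1}\log k)^{1/2}$ completes the proof of (4.5).

By (4.3) and the Cauchy–Schwarz inequality,

$$\sum_s\omega_s\le C(H2^{-s_0})^{1/2}\le C(H/\log k)^{1/2}.$$

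So the heavy cells also contribute $O\{(NH)^{1/2}\}$. Since $H\le H_n$, this proves (2.6).

**STEP (iv). Lower bound.** Let $L$ be of either type, and let $t_j$ be nonrandom integers with

$$t_j/t_{j-1}\to\infty,\qquad\log\log t_j\sim\log j.\tag{4.6}$$

We prove that

$$\limsup_{j\to\infty}S_{t_j}/(2vN_{t_j}\log j)^{1/2}\ge1.\tag{4.7}$$

Applied to $\pm e_i$ with $t_j=j!$, this gives (2.4) for both types and completes the proof of Theorem 1.

Suppose first that $|e_i|\le b$. Put $V=vN_{t_j}$ and $w_i=L(u_i/h_{t_j})$. By (2.3) and (3.1), $\sum_{i\le t_{j-1}}w_i^2=O(N_{t_{j-1}})=o(V)$. Lemma 3.2(b) with $z_k=2\log k$ shows that the terms with $i\le t_{j-1}$ are negligible in (4.7).

The sums below run over $t_{j-1}<i\le t_j$. Fix $0<\gamma<1$. Let $\tilde w_i=w_i$ if $w_{t_{j-1}+1}^2+\dots+w_i^2\le V/\gamma$, and $\tilde w_i=0$ otherwise. Put

$$Z=\sum\tilde w_ie_i,\qquad U=\sum\tilde w_i^2\le V/\gamma,\qquad\lambda=\gamma(2V^{-1}\log j)^{1/2}.$$

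By (2.3), $\tilde w_i=w_i$ for all these $i$ when $j$ is large, and $U\sim V$.

Let $\psi(y)=\log E\exp(ye)$, and consider the probability measure with density $\Pi=\exp\{\lambda Z-\sum\psi(\lambda\tilde w_i)\}$. Under this measure $e_i$ has conditional mean $\psi'(\lambda\tilde w_i)$ and conditional variance at most $b^2$. By Chebyshev's inequality, the event

$$E_j=\Big\{\Big|Z-\sum\tilde w_i\psi'(\lambda\tilde w_i)\Big|\le2b(V/\gamma)^{1/2}\Big\}$$

satisfies $E\{\Pi I(E_j)\mid\mathcal F_{t_{j-1}}\}\ge\frac34$. As $y\to0$ we have $\psi(y)\sim y^2/2$ and $\psi'(y)\sim y$. Hence, uniformly on $E_j$,

$$Z=\lambda U+o(\lambda V),\qquad\log\Pi=\lambda^2U/2+o(\log j)\le\{\gamma+o(1)\}\log j.$$

It follows that $P(E_j\mid\mathcal F_{t_{j-1}})\ge j^{-\gamma-o(1)}$. By Lévy's conditional Borel–Cantelli lemma, infinitely many $E_j$ occur. On these events $Z\sim\gamma(2V\log j)^{1/2}$. Letting $\gamma\to1$ proves (4.7) for bounded errors.

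In general, write

$$e_i'=e_iI(|e_i|\le b)-E\{eI(|e|\le b)\},\qquad e_i''=e_i-e_i'.\tag{4.8}$$

The standard deviations of these variables satisfy $\sigma_b'\to1$ and $\sigma_b''\to0$ as $b\to\infty$. Apply the bounded case to $e_i'/\sigma_b'$. If $\sigma_b''>0$, apply (4.1) to $e_i''/\sigma_b''$, with $\mathcal H_k=\{h_{t_j}:2^k\le t_j<2^{k+1}\}$. The upper limit in (4.7) is then at least $\sigma_b'-\sigma_b''$, and we let $b\to\infty$.

**STEP (v). Proof of Theorem 2.**

PART (a). *Choice of times.* Fix an integer $p\ge5/\chi$. For large $j$, divide $[j!,C_*j!]$ into $O(j^p)$ intervals with integer endpoints and lengths at most $j^{-p}j!$. On one of them, say $[t_j,t_j']$, the value of $\log h_n$ falls by at least $cj^{-p}$. We have $\log t_j\sim j\log j$. The sequence $t_j$ satisfies (4.6), and so does its subsequence along any arithmetic progression.

Write $N=N_{t_j}$ and $T_j=\lfloor NR_{t_j}/\log t_j\rfloor$. Call $n$ a *candidate* if $t_j+rT_j\le n\le t_j'$. Uniformly over the candidates, $N_n\sim N$, $R_n\sim R_{t_j}$ and $h_n=h_{t_j}\{1+O(j^{-p})\}$.

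Let $h^{(1)}>\dots>h^{(m)}$ be the distinct bandwidths of the candidates. By (3.1), $rT_j/t_j=o(j^{-p})$, and $\log h_n$ falls by at most $1/n$ at each step. Therefore $cj^{-p}t_j\le m\le t_j$, and $\log m\sim\log t_j$.

PART (b). *The design.* Let $X_1,X_2,\dots$ be a random sample, independent of the errors, from a density which is continuous at $x$ with value $f$. Let $\mathcal F_i$ be generated by $X_1,\dots,X_{i+1}$ and $e_1,\dots,e_i$. For large $j$, call the indices $t_j<i\le t_j+rT_j$ *stage $j$*. Outside the stages put $x_i=X_i$.

Divide stage $j$ into $r$ runs of length $T_j$, and put $c_i=\Delta_l/2$ in the $l$th run. Then $V=\sum c_i^2=QT_j/4$ exceeds $(\log m)^2$ for large $j$, and

$$(2V\log m)^{1/2}\sim(QNR_{t_j}/2)^{1/2}.\tag{4.9}$$

Choose an integer $b_0\ge3$ such that $\sigma_b'>0$ for all $b\ge b_0$. For integers $b\ge b_0$, let $P_b$ be the set of odd multiples of $2^{b-b_0}$. These progressions partition the positive integers. For $j\in P_b$, run the rule of Lemma 3.3 during stage $j$, with $\gamma=1-1/b$ and $\zeta_i=e_i'/\sigma_b'$ from (4.8). In the $l$th run, place $x_i$ on a fixed ray from $x$ at the distance

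$$\|u_i\|=a_lh^{(\kappa_i+1)}.$$

This defines a sequential design.

By (3.1) and the monotonicity of $N_n$ and $R_n$, we have $\sum_{j'<j}T_{j'}=o(T_j)$ and

$$T_j\le\{1+o(1)\}N_nR_n/\log n\quad\text{uniformly in }n\ge t_j.$$

Hence only $O(N_nR_n/\log n)=o(N_n)$ of the first $n$ points have been changed. By Lemma 3.4 the design is locally uniform.

If $t_j<n\le t_{j+1}$ and $j$ is large, a shell of thickness $h_n/\log n$ meets at most one run of stage $j$. Thus $\rho_n\le O(1)+\{1+o(1)\}R_n$. When $n=t_j'$, one such shell contains a whole run. So $\limsup\rho_n/R_n=1$, and (2.5) gives $\limsup D_n/\Gamma_n(R_n)\le1$.

PART (c). *The reverse inequality.* Fix $b$, let $j\in P_b$, and let $S_n'$ be $S_n$ with every $e_i$ replaced by $\zeta_i=e_i'/\sigma_b'$. Let $n$ be a candidate with $h_n=h^{(\theta)}$. For $i$ in the $l$th run,

$$I(\|u_i\|<a_lh_n)=I(\theta\le\kappa_i)=\tfrac12\{1+s_i(\theta)\}.$$

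For $l'\ne l$ and large $j$, we have $I(\|u_i\|<a_{l'}h_n)=I(l'>l)$. Consequently

$$L(u_i/h_n)=c_is_i(\theta)+\mu_i+O(j^{-p\chi}),$$

where $\mu_i$ is a constant depending only on $l$. We may therefore write

$$S_n'=S_{t_j}'+G(\theta)+\sum_{i\text{ in stage }j}\mu_i\zeta_i+\sum_{i\le n}w_{in}\zeta_i,\tag{4.10}$$

with $G$ as in Lemma 3.3 and with predictable weights $w_{in}$.

By Lemma 3.1 with $z=2\log j$ and $\lambda=(T_j^{-1}\log j)^{1/2}$, the third term in (4.10) is $O\{(T_j\log j)^{1/2}\}=o\{(N\log j)^{1/2}\}$.

In the last term, $w_{in}=O(j^{-p\chi})$ during stage $j$. For large $j$ the weights vanish on earlier stages, whose points are further than $ah_{t_j}$ from $x$. For the other indices $i\le t_j$, we have $|w_{in}|\le\Omega_\delta\{(x-X_i)/h_{t_j}\}$ with $\delta=2j^{-p}$. For the other indices $t_j<i\le t_j'$, we have $|w_{in}|\le CI(\|x-X_i\|\le ah_{t_j})$. Taking the maximum over candidates,

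$$E\max_n\sum_{i\le n}w_{in}^2=O(Nj^{-5}).$$

By Markov's inequality and the Borel–Cantelli lemma, this maximum is at most $Nj^{-3}$ for large $j$. Apply Lemma 3.1 to each candidate, with $z=2\log t_j$ and $\lambda=j^2N^{-1/2}$. Since $\zeta_i$ is bounded, the last term in (4.10) is $o(N^{1/2})$ uniformly.

The probabilities $m^{-c}$ in Lemma 3.3 are summable over $j\in P_b$. By (4.9), for all large $j\in P_b$ there is therefore a candidate $n$ with

$$S_n'\ge S_{t_j}'+\{1-2/b-o(1)\}(QN_nR_n/2)^{1/2}-o\{(N\log j)^{1/2}\}.$$

Applying (4.7) along $P_b$, we get $\limsup S_n'/\{N_n^{1/2}\Gamma_n(R_n)\}\ge1-2/b$. The sum formed from the $e_i''$ is controlled by (2.5), and so

$$\limsup_{n\to\infty}D_n/\Gamma_n(R_n)\ge(1-2/b)\sigma_b'-\sigma_b''.$$

This holds for every $b\ge b_0$ with the same design. Letting $b\to\infty$ proves Theorem 2.

**STEP (vi). The example in Theorem 3.** Choose integers $t_j$ with

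$$t_{j+1}\ge2C_*t_j,\qquad N_{t_{j+1}}\ge2N_{t_j},\qquad H_{t_j}\ge j^2\log\log t_j.$$

Fix a large $j$, and write $N=N_{t_j}$ and $T=N/j$. Let $q_*$ be the greatest $q$ with $3^{-q}\ge2/t_j$. For $1\le q\le q_*$, now put

$$\omega_q=\omega(3^{-q}),\qquad\Sigma=\sum_{q\le q_*}\omega_q^2,\qquad T_q=\lceil T\omega_q^2/\Sigma\rceil.$$

Since $\omega$ is bounded and nondecreasing, $\Sigma\ge cH_{t_j}$. Also $\sum T_q\le2T$.

Stage $j$ consists of consecutive runs of lengths $T_1,\dots,T_{q_*}$, beginning at index $t_j+1$. It ends before $2t_j$. Outside the stages put $x_i=X_i$, as in Step (v). Only $o(N_n)$ of the first $n$ points are changed, so the design is locally uniform wherever those points are placed.

Choose $y_q>0$ with $K(y_q)-K(2^{3^{-q}}y_q)\ge\omega_q/2$, and let $\mu_q$ be the average of these two values of $K$. Start with $J_0=[0,1]$. Given $J_{q-1}=[\theta,\theta+3^{1-q}]$, place all the points of run $q$ at distance

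$$y_qh_{2t_j}2^{-\theta-3^{-q}}$$

from $x$. Let $Z_q$ be the sum of the errors in that run. Take $J_q$ to be the left third of $J_{q-1}$ if $Z_q\ge0$, and the right third otherwise.

For $2t_j\le n\le2C_*t_j$, write $h_n=h_{2t_j}2^{-\theta_n}$. The numbers $\theta_n$ start at $0$, pass $1$, and increase in steps of at most $1/t_j$. So there is a first such $n$, say $n_j$, with $\theta_n\in J_{q_*}$. Because $K$ is monotone, the weight of run $q$ in $S_{n_j}$ is at least $\mu_q+\omega_q/4$ if $Z_q\ge0$, and at most $\mu_q-\omega_q/4$ otherwise. The contribution of stage $j$ to $S_{n_j}$ is therefore at least

$$\sum_{q\le q_*}\left(\mu_qZ_q+\tfrac14\omega_q|Z_q|\right).\tag{4.11}$$

The $Z_q$ are independent, with zero means and variances $T_q$. The central limit theorem implies $E|Z_q|\ge cT_q^{1/2}$, with $c$ depending only on the error distribution. Hence (4.11) has variance $O(T)$ and mean at least

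$$c(T\Sigma)^{1/2}\ge c(jN\log\log t_j)^{1/2}.$$

The index $n_j$ depends only on the errors of stage $j$. It is thus independent of the design points and errors with indices outside that stage and not exceeding $t_{j+1}$. Conditionally on $n_j$, their contribution to $S_{n_j}$ is a martingale sum with second moment $O(N)$.

Since $N_{n_j}\le2C_*N$, it follows that $S_{n_j}/(N_{n_j}\log\log n_j)^{1/2}\to\infty$ in probability. The divergence is almost sure along a subsequence, and Theorem 3 is proved. □
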